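# Sharp Guarantee for the Gain of One More Center in k-medians Clustering in $[0,1]$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $D_k$ be the least mean distance from the points of a finite sample in $[0,1]$ to a set of $k$ centers. It is known that $D_k\le 1/(4k-2)$. We prove that every sample satisfies $D_{k+1}\le D_k/(1+2D_k)$, and for each $k\ge1$ we construct a sample of $6k$ points attaining this bound. Both bounds follow from one family of linear inequalities. For every integer $q\ge1$, we also determine the supremum of $D_k$ over samples of all sizes on which one more center saves the fraction $1/q$ of the cost. It is found within a factor $(1+1/k)^2$ in general, and exactly if $q\le 2k$ or $k$ divides $q$.

## 1 Introduction

The k-medians problem asks for $k$ *centers* that minimize the total distance from the points of a sample to their nearest centers. For a sample $\xi=(x_1,\dots,x_n)$ on the real line, we write the optimal cost per point as

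$$D_k=D_k(\xi)=\min_{c_1,\dots,c_k\in\mathbb R}\ \frac1n\sum_{l=1}^n\min\{|x_l-c_1|,\dots,|x_l-c_k|\}.$$

This number can be computed efficiently [Grønlund et al., 2017]. Its worst case over samples in $[0,1]$ was studied in [Khachay et al., 2017], where the guarantee

$$D_k\le\frac1{2(2k-1)}\tag{1}$$

was announced together with its attainability for large $n$. The full versions of that work are [Khachai et al., 2017] and [Khachay and Khachay, 2019].

Bound (1) says that the worst-case value of $1/D_k$ grows by 4 with each center. The worst sample changes with $k$, however, while the choice of the number of clusters is based on comparing $D_k$ with $D_{k+1}$ on one sample. It is natural to ask whether (1) can be strengthened to a bound on $1/D_{k+1}-1/D_k$ valid for every sample. For the uniform distribution this difference is 4. For $3k$ equally spaced points it tends to $9/4$. We show that its exact minimum is 2, for every $k$.

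The closest earlier results on consecutive costs come from location theory and quantization. On the line, $D_k$ is convex in $k$; see [Denardo et al., 1982]. The micro-macro inequality of [Graf et al., 2008], as used in [Luschgy and Pagès, 2015], estimates the gain from inserting a center at a random location. In our setting it gives $D_k-D_{k+1}\ge cD_k^2$ with a constant that is not sharp. The asymptotic order of such differences for classes of absolutely continuous distributions is found in [Graf et al., 2012]. To our knowledge, no sharp inequality of this kind was known. Our proof moves the old centers as well as inserting a new one.

## 2 Problem Statement and the Main Result

All samples below lie in $[0,1]$, and $k\ge1$. We call $\Delta_k=D_k-D_{k+1}$ the *gain* of the next center. The problem is to find how small the gain can be in terms of the current cost.

**Theorem 1.**

(i) *For any $k$ and any sample,*

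$$D_{k+1}\le\frac{D_k}{1+2D_k}.\tag{2}$$

*Thus $1/D_{k+1}\ge 1/D_k+2$ whenever $D_{k+1}>0$.*

(ii) *For any $k$ and any $n$ divisible by $6k$, bound (2) is attained at an $n$-point sample with $D_k=1/(6k-2)$ and $D_{k+1}=1/(6k)$.*

For $n=6k$, the extremal sample consists of the numbers

$$6j,\quad 6j+1,\quad 6j+2,\quad 6j+2,\quad 6j+3,\quad 6j+4\qquad(j=0,\dots,k-1)$$

divided by $6k-2$.

Inequality (2) can be written as $2D_k(D_k-\Delta_k)\le\Delta_k$. Hence a procedure that stops at a $k$ with $\Delta_k\le\tau$ has accuracy $D_k\le\sqrt{\tau/2}+\tau$. By (ii), the coefficient of $\sqrt\tau$ cannot be lowered.

Bounds (1) and (2) have a common generalization.

**Theorem 2.**

(i) *For any $k$, any sample, and any integers $i\ge0$ and $M\ge1$,*

$$2D_k\le\frac1{2^iM}+\bigl(M+1+2(i-1)k\bigr)\Delta_k.\tag{3}$$

(ii) *For any $k$ and $i\ge0$, there is a sample of $3k\cdot2^i$ points that attains (3) for both $M=3k-1$ and $M=3k$.*

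The choice $i=0$, $M=2k-1$ gives (1). The inequalities with $i=1$ will give (2).

Finally, we describe how far (1) can be improved when the relative gain is known. For $q\ge1$, put

$$B_k(q)=\sup\{D_k(\xi):\ \Delta_k(\xi)=D_k(\xi)/q\},$$

where $\xi$ ranges over samples of all sizes. Let $W_k$ be the continuous function on $[0,\infty)$ such that

$$W_k(q)=q+k\quad(0\le q\le 2k),\qquad W_k\bigl((i+2)k\bigr)=3k\cdot2^{i/2}\quad(i=0,1,\dots),$$

and $W_k$ is affine on each segment $[(i+2)k,(i+3)k]$.

**Theorem 3.** *For any $k$, the following statements hold.*

(i) *For any real $q\ge1$, we have $B_k(q)\le q/W_k(q-1)^2$.*

(ii) *For any integer $q\ge1$, we have $B_k(q)\ge q/W_k(q)^2$.*

(iii) *For integers $1\le q\le2k$ and $i\ge0$,*

$$B_k(q)=\frac{q}{(q+k)(q+k-1)},\qquad B_k\bigl((i+2)k\bigr)=\frac{i+2}{3\cdot2^i(3k-1)}.$$

On each affine piece, the slope of $W_k$ is at most $1/k$ times its value. Therefore, for integer $q$, the bounds in (i) and (ii) differ by a factor of at most $(1+1/k)^2$. The value $B_k(k)$ is the right-hand side of (1).

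## 3 Proofs

In Sections 3.1–3.4, we fix a sample and an optimal $k$-tuple $C$ of centers in $[0,1]$. We write $d(x)=\operatorname{dist}(x,C)$.

### 3.1 Naïve Upper Bound

Add to $C$ a uniformly random point of $[0,1]$, in the spirit of the micro-macro inequality. Counting only the positions between $x$ and its nearest center, the expected saving at $x$ is at least $d(x)^2/2$. By Jensen's inequality, $\Delta_k\ge D_k^2/2$.

For small $D_k$, this is about four times weaker than (2). To close the gap, we compare $C$ with many other tuples at once and use its optimality.

### 3.2 Reducing to Grids

We begin with a standard interleaving argument.

**Lemma 1.** *Let $z_1\le\dots\le z_T$ and $1\le m\le T$. Split these points into tuples $\sigma_1,\dots,\sigma_m$ according to their indices modulo $m$. Then, for any $x$ and any set $J$ of $m$ indices,*

$$\sum_{s=1}^m\operatorname{dist}(x,\sigma_s)\le\sum_{t\in J}|x-z_t|.$$

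*Proof.* The sequence $|x-z_t|$ is first nonincreasing and then nondecreasing. Its $m$ smallest terms can therefore be taken at consecutive indices, and these represent all residues modulo $m$. ∎

For $k\ge2$, merge optimal tuples of sizes $k-1$ and $k+1$ and apply the lemma with $m=2$. This gives the known convexity inequality

$$D_{k-1}\ge D_k+\Delta_k.\tag{4}$$

A *grid* is a set $P$ of nodes $p_0<\dots<p_N$ with $p_0\le0$ and $p_N\ge1$. Its *cells* are the segments $[p_{t-1},p_t]$. A cell $I$ is *remote* if $|I|\le\operatorname{dist}(I,C)$, and *near* otherwise. Every cell containing a center is near.

For $x\in[0,1]$, choose a cell containing $x$ and a center $c$ nearest to $x$. Starting with this cell, walk towards $c$ and stop at the first near cell. Let $\varepsilon(x)$ be its length. Ties may be resolved arbitrarily.

**Lemma 2.** *For any grid $P$,*

$$2D_k\le\frac1n\sum_{l=1}^n\varepsilon(x_l)+(|P|-2k)\Delta_k.$$

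*Proof.* First we find, for each $x\in[0,1]$, a set $A(x)\subseteq P$ of at least two nodes such that

$$\sum_{p\in A(x)}\bigl(d(x)-|x-p|\bigr)\ge2d(x)-\varepsilon(x).\tag{5}$$

If the cell of $x$ is near, its two endpoints give equality.

Otherwise, by symmetry, assume that $c$ lies to the left of this cell, and move the origin to $c$. Then $d(x)=x$. Let $[p_j,p_{j+1}]$ be the cell of $x$, and let the walk stop at $[p_{s-1},p_s]$. For $s\le t\le j$, the cell $[p_t,p_{t+1}]$ is remote and lies to the right of $c$, so $p_{t+1}-p_t\le p_t$. Hence

$$p_{j+1}\le p_{s-1}+\varepsilon(x)+p_s+\dots+p_j.$$

For $A(x)=\{p_{s-1},\dots,p_{j+1}\}$, the left-hand side of (5) equals $p_{s-1}+\dots+p_j+2x-p_{j+1}$. Thus (5) holds.

Now put $e=|P|-2k$ and $m=|P|+2k$, so that $|e|<m$. Apply Lemma 1 to the multiset formed by $P$ and $m-2$ copies of $C$. It has $mk+e$ points.

- If $e\ge0$, then $e$ of the $m$ tuples have $k+1$ points and the others have $k$.
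- If $e<0$, then $k\ge2$, and $-e$ tuples have $k-1$ points while the others have $k$.

In both cases, using (4) in the second one, the mean costs of the tuples add up to at least $mD_k-e\Delta_k$.

For a sample point $x$, let $J$ consist of $A(x)$ and $m-|A(x)|$ copies of its nearest center. There are enough copies because $|A(x)|\ge2$. By (5), the distances from $x$ to these $m$ points add up to at most $(m-2)d(x)+\varepsilon(x)$. Averaging over the sample, we obtain

$$mD_k-e\Delta_k\le(m-2)D_k+\frac1n\sum_{l=1}^n\varepsilon(x_l),$$

which is the claim. ∎

### 3.3 Deterministic Grid

We need a grid with few nodes whose near cells are short. As in the decomposition of [Whitney, 1934], the cells will grow with the distance from $C$.

**Proof of Theorem 2(i).** Put $r=1/(2^iM)$ and

$$\omega(t)=2^{-i}+\sum_{j=1}^i2^{-j}\,\mathbf 1\{t<2^jr\}\qquad(t\ge0).$$

This function is positive and nonincreasing. For every integer $j\ge0$, it satisfies $\omega(t)\ge2^{-j}$ when $t<2^{j+1}r$. We claim that

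$$\int_\delta^{\delta+\max\{r,\delta\}}\omega(t)\,dt\ge r\qquad(\delta\ge0).\tag{6}$$

For $\delta\le r$, this holds because $\omega=1$ on $[0,2r)$. For $2^jr\le\delta<2^{j+1}r$ with $j\ge0$, the integral is at least

$$2^{-j}(2^{j+1}r-\delta)+2^{-j-1}(2\delta-2^{j+1}r)=r.$$

Define the weight of a segment $I$ as $\int_I\omega(d(x))\,dx$. The set where $d(x)<2^jr$ has length at most $2^{j+1}rk$. So the weight of $[0,1]$ is at most

$$2^{-i}+2ikr=(M+2ik)r.$$

Split $[0,1]$ into $M+2ik$ cells of equal weight. Each of them has weight at most $r$.

Consider a cell $I$. Let $\delta=\operatorname{dist}(I,C)$, and take $y\in I$ with $d(y)=\delta$. Since $d(x)\le\delta+|x-y|$ and $\omega$ is nonincreasing, the weight of $I$ is at least $\int_\delta^{\delta+|I|}\omega(t)\,dt$. By (6) and the positivity of $\omega$, we get $|I|\le\max\{r,\delta\}$.

Thus every near cell has length at most $r$. Lemma 2 with $|P|=M+2ik+1$ gives (3). ∎

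**Proof of Theorem 1(i).** The case $D_k=0$ is trivial. Otherwise, put $y=1/(2D_k)$ and $M=\lceil y\rceil$. Then

$$(2M-y)(y+1)-M(M+1)=(M-y)(y-M+1)\ge0.$$

Inequality (3) with $i=1$ now gives

$$\Delta_k\ge\frac{2M-y}{2yM(M+1)}\ge\frac1{2y(y+1)}.$$

Therefore $D_{k+1}\le1/(2y+2)$, which is (2). ∎

### 3.4 Random Grid

Here we prove Theorem 3(i). Let $D_k=q\Delta_k>0$ and $v=\Delta_k^{-1/2}$. We must show that $W_k(q-1)\le v$.

**Case $q-1\le2k$.** Take $i=0$ and $M=\lceil v\rceil$ in (3), and divide by $\Delta_k$:

$$2q\le v^2/M+M+1-2k\le2v+2-2k.$$

Hence $q-1+k\le v$, as required.

**Case $(i+2)k\le q-1\le(i+3)k$, where $i\ge0$.** Put

$$\gamma=\frac{\sqrt2+1}{3\cdot2^{i/2}}<\frac56,\qquad\beta=2(i+2-\sqrt2).$$

The inverse of the relevant affine piece of $W_k$ is $v\mapsto\gamma v+(i+1-\sqrt2)k$, as one checks at its two endpoints. So it suffices to prove

$$q-1\le\gamma v+(i+1-\sqrt2)k.\tag{7}$$

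Since $D_k>0$, the optimal centers are distinct, say $c_1<\dots<c_k$. Fix $r,\eta>0$. By *gaps* we mean the segments $[c_j,c_{j+1}]$ and two outer segments. The left outer gap ends at $c_1$ and has midpoint $-\eta$. The right one starts at $c_k$ and has midpoint $1+\eta$.

*Patterns.* In a gap of length $g$, we use one of the following symmetric patterns, with $t$ nodes and *step* $\rho$.

- For $t=1,2,3$, put $\rho=g/t$. The nodes are at distances $\rho/2,3\rho/2,\dots,(t-1/2)\rho$ from one end.
- For $t=2j+4$ with $j\ge0$, put $\rho=g/(9\cdot2^{j-1})$. The nodes are at distances $\rho/2$ and $3\cdot2^{s-1}\rho$, $s=0,\dots,j$, from each end. The last of these distances is $g/3$.

In an outer gap, we keep only the $\lfloor t/2\rfloor+1$ nodes closest to $C$. They reach its midpoint, so any choice of patterns gives a grid.

A cell containing a center has length $(\rho+\rho')/2$, where $\rho$ and $\rho'$ are the steps of the two adjacent gaps. Inside a gap, a cell between the distances $\rho/2$ and $3\rho/2$ from a center is near and has length $\rho$. All other cells are remote.

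*Random choice.* The pairs $(t,g/\rho)$ of the patterns are

$$(1,1),\ (2,2),\ (3,3),\ (4,9/2),\ (6,9),\ (8,18),\ \dots$$

Put $u=g/r$. If $u\le1$, use the first pattern, so that $\rho\le r$. Otherwise, $u$ lies between two consecutive values of $g/\rho$. Choose one of these two patterns at random so that $\mathbb E\rho=r$. The choices in different gaps are independent.

*Mean of $\varepsilon(x)$.* Fix $x\in[0,1]$, a nearest center $c$, and a gap with endpoint $c$ that contains $x$. Let $\rho$ be the step of this gap and $\rho'$ the step on the other side of $c$. We can take $\varepsilon(x)=(\rho+\rho')/2$ if $\rho\ge2d(x)$, and $\varepsilon(x)=\rho$ otherwise. Independence and $\mathbb E\rho'\le r$ give

$$\mathbb E\,\varepsilon(x)\le\mathbb E\rho+\tfrac12\,\mathbb E\bigl[(r-\rho)\,\mathbf 1\{\rho\ge2d(x)\}\bigr]\le r.\tag{8}$$

The last inequality is clear when $\rho$ is a constant not exceeding $r$. When $\mathbb E\rho=r$, it holds because conditioning on $\rho\ge2d(x)$ cannot decrease the mean of $\rho$.

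*Mean number of nodes.* Between consecutive patterns, $\mathbb Et$ is affine in $1/u$. Explicitly, $\mathbb Et=b-z/u$ with the following coefficients.

| Range of $u$ | $b$ | $z$ |
|---|---|---|
| $(0,1]$ | $1$ | $0$ |
| $[1,2]$ | $3$ | $2$ |
| $[2,3]$ | $5$ | $6$ |
| $[3,9/2]$ | $6$ | $9$ |
| $[9\cdot2^{j-2},\,9\cdot2^{j-1}]$, $j\ge1$ | $2j+6$ | $9\cdot2^j$ |

We check that $b-2\gamma\sqrt z\le\beta$ in every row. The last two rows have $(b,z)=(2j+6,9\cdot2^j)$ with $j\ge0$. For them, the inequality is equivalent to

$$1+(\sqrt2-1)s\le2^{s/2},\qquad s=j-i.$$

This holds for all integers $s$, since the right-hand side is convex and there is equality at $s=0$ and $s=1$. In the first three rows, $\gamma<5/6$ implies $b-2\gamma\sqrt z\le6-6\gamma$, which is the value in the fourth row.

Since $z/u+\gamma^2u\ge2\gamma\sqrt z$, every gap satisfies $\mathbb Et\le\gamma^2g/r+\beta$. An outer gap contributes at most $t/2+1$ nodes. Summing over all gaps, we get

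$$\mathbb E|P|\le\gamma^2(1+2\eta)/r+\beta k+2.\tag{9}$$

Take expectations in Lemma 2, use (8) and (9), and let $\eta\to0$:

$$2D_k\le r+\bigl(\gamma^2/r+(\beta-2)k+2\bigr)\Delta_k.$$

Choosing $r=\gamma/v$ and dividing by $2\Delta_k$ gives (7). This proves Theorem 3(i). ∎

### 3.5 Attainability

We construct finite sets of points $x\in\mathbb R$ with positive rational weights $w(x)$. Suppose such a set has total weight $S$ and spans a segment of length $L$. Map this segment onto $[0,1]$ and take multiplicities proportional to the weights. The costs $D_s$ of the resulting sample are the optimal weighted costs divided by $SL$.

To bound the costs from below, we use the usual dual certificate for facility location; see [Erlenkotter, 1978]. Assign a number $\alpha(x)$ to each point, and define the *load*

$$\Lambda(y)=\sum_xw(x)\bigl(\alpha(x)-|x-y|\bigr)_+.$$

For any tuple $\sigma$ of centers, $\operatorname{dist}(x,\sigma)\ge\alpha(x)-\sum_{y\in\sigma}(\alpha(x)-|x-y|)_+$. Therefore, if $\Lambda\le1$ on $\mathbb R$, then

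$$\sum_xw(x)\operatorname{dist}(x,\sigma)\ge\sum_xw(x)\alpha(x)-|\sigma|.\tag{10}$$

**Equally spaced points.** Let $1\le q\le2k$ be an integer. Take $N=q+k$ consecutive integers with $w=\alpha=1$. Then $\Lambda\le1$, so $s$ centers cost at least $N-s$. For $s=k$ and $s=k+1$, we have $s\le N\le3s$. A partition into $s$ groups of at most three consecutive points then costs exactly $N-s$. Thus

$$D_k=q\Delta_k,\qquad\Delta_k=\frac1{(q+k)(q+k-1)}.\tag{11}$$

**Blocks.** A *block* of order $i\ge0$, rational scale $a>0$, and center $c$ has radius $R=2^ia$. It consists of the following points.

| Point $x$ | $w(x)$ | $\alpha(x)$ |
|---|---|---|
| $c$ | $1/a$ | $a$ |
| $c\pm2^ja$, $0\le j<i$ | $1/(2^{j+1}a)$ | $2^ja$ |
| $c\pm R$ | $1/R$ | $R$ |

Its total weight is $3/a$. Serving it from $c$ costs $i+2$, and $\sum w\alpha=i+3$.

To compute its load, put $t=|y-c|$ and $T_b=(1-t/b)_+$. We have $(b-|t-b|)_+=2b(T_{2b}-T_b)$, and the points on the opposite side of $c$ from $y$ contribute nothing. So the load of the block is

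$$T_a+\sum_{j=0}^{i-1}(T_{2^{j+1}a}-T_{2^ja})+2(T_{2R}-T_R)=2T_{2R}-T_R=\min\{1,(2-t/R)_+\}.$$

**Chains of blocks.** Take $k$ blocks with orders $i_j$, scales $a_j$, and radii $R_1\le\dots\le R_k$. Place their centers so that

$$c_{j+1}-c_j=R_j+2R_{j+1}.$$

At a point $y=c_j+t$ between $c_j$ and $c_{j+1}$, only these two blocks contribute to the load. Their contributions are

$$1-\min\{1,(t-R_j)_+/R_j\}\qquad\text{and}\qquad\min\{1,(t-R_j)_+/R_{j+1}\}.$$

The sum is at most 1 because $R_j\le R_{j+1}$. Outside $[c_1,c_k]$, only one block contributes. Hence $\Lambda\le1$ everywhere.

Put $q=\sum_j(i_j+2)$. By (10), any $k$ centers cost at least $q$, and any $k+1$ centers cost at least $q-1$. The centers $c_1,\dots,c_k$ attain the first bound, and adding $c_k+R_k$ attains the second. Therefore

$$D_k=q\Delta_k,\qquad\Delta_k=\frac1{SL},\qquad S=\sum_{j=1}^k\frac3{a_j},\qquad L=3\sum_{j=1}^kR_j-R_1.\tag{12}$$

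**Proof of Theorems 2(ii) and 1(ii).** Let all blocks have order $i$ and scale 1. The weights multiplied by $2^i$ are integers with sum $3k\cdot2^i$. For the resulting sample, (12) gives

$$D_k=(i+2)k\,\Delta_k,\qquad\Delta_k=\frac1{2^i\cdot3k(3k-1)}.\tag{13}$$

For $M\in\{3k-1,3k\}$, the right-hand side of (3) divided by $\Delta_k$ equals

$$\frac{3k(3k-1)}M+M+1+2(i-1)k=2(i+2)k.$$

So (3) is an equality.

For $i=1$, this is the sample displayed after Theorem 1, and (13) gives $D_k=1/(6k-2)$ and $D_{k+1}=1/(6k)$. Repeating all its points equally often gives any size divisible by $6k$. ∎

**Proof of Theorem 3(ii).** For $q\le2k$, use (11). For $(i+2)k\le q\le(i+3)k$, take $(i+3)k-q$ blocks of order $i$ followed by $q-(i+2)k$ blocks of order $i+1$. Then $\sum_j(i_j+2)=q$.

Give the blocks of order $h\in\{i,i+1\}$ a common rational scale tending to $2^{-h/2}$. Their radii tend to $2^{h/2}$, so the sequence of radii is eventually nondecreasing. In (12), both $S$ and $3\sum_jR_j$ tend to

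$$3\sum_{j=1}^k2^{i_j/2}=W_k(q).$$

Since $L<3\sum_jR_j$, we obtain $B_k(q)\ge q/W_k(q)^2$. ∎

**Proof of Theorem 3(iii).** The stated values are attained by (11) and (13). For the converse, substitute $D_k=q\Delta_k$ in (3).

If $q\le2k$, the choice $i=0$, $M=q+k$ gives $(q+k-1)\Delta_k\le1/(q+k)$. If $q=(i+2)k$, the choice $M=3k$ gives $(3k-1)\Delta_k\le1/(2^i\cdot3k)$. These bounds coincide with the gains in (11) and (13). ∎
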